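\documentclass[11pt,a4paper,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.35cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Detection of Small-Group Slope Heterogeneity\\ in Panels with Unknown Error Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test of slope homogeneity can miss heterogeneity that affects only a few units. Raiola and Salish (2025) derived the local power of three standard tests against such alternatives under independent errors, and conjectured that their detection boundary remains informative under serial correlation and cross-sectional dependence. This paper constructs a test, calibrated by time-shifted placebo regressions, that controls size in finite samples for arbitrary stationary errors. With time-varying regressors, it attains their boundary under unit-specific serial correlation of unknown form. Either the errors or the regressors may be arbitrarily dependent across units, and the panel dimensions may grow at any relative rate. When the deviating group is small relative to $\sqrt N$, the test detects slope differences of strictly smaller order, and no test can improve on this order. For Gaussian errors, versions of the test approach the power envelope for large groups and attain the sharp detection threshold for small ones.
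\end{abstract}

\section{Introduction}
The decision to pool a panel often rests on a test of slope homogeneity. Such a test adds up evidence from many units, and this creates two problems. The signal from a few deviating units is diluted by the noise of all the others. At the same time, a small error in the null mean of each unit's contribution, caused for instance by serial correlation, accumulates over the cross section. This paper shows that both problems can be dealt with at once, and determines how much power is available.

Tests based on the dispersion of individual estimates go back to \citet{swamy} and were adapted to large panels by \citet{PY}, hereafter PY. Lagrange multiplier tests were proposed by \citet{SC} and \citet{BRS}, hereafter SC and BRS. Dependent errors are usually handled by estimating the dependence: long-run variances in \citet{BW}, and a fixed number of factors in SC and \citet{AB}. The estimation error must be negligible after summing over units, which ties the number of units $N$ to the number of periods $T$.

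\citet{RS}, hereafter RS, study alternatives in which $M$ units depart from the common slope by an amount of order $1/\gamma$. Their Theorem~1 gives the local power of the PY, SC and BRS tests when the errors are independent over time and across units. All three have the boundary $\gamma\asymp\sqrt{MT}/N^{1/4}$. RS conjecture that it remains informative for suitably adapted tests under serial correlation and common factors, and support this with simulations. Their theorem does not say whether other tests can do better.

We answer both questions with a test whose critical values require no estimate of the dependence. The outcome is shifted in time relative to the regressor, and leads and lags of the regressor are included as controls. The resulting placebo estimates do not depend on the slopes. Under stationarity, they have exactly the joint distribution of the true estimation errors. The unknown null mean of a dispersion statistic is therefore shared by its placebos, and never has to be approximated.

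Our main theorem has three parts. First, the test controls size for every $N$ and $T$. Second, at the RS boundary it has an explicit local power function. This extends their PY formula to dependent errors, without the condition $\sqrt N/T\to0$ and with six moments instead of nine. Third, throughout the range $MT/\sqrt N\to\infty$ in which the RS boundary describes local alternatives, our test has the boundary
\begin{equation}\label{eq:boundary}
\gamma\asymp\left\{\frac{T}{\log(1+\sqrt N/M)}\right\}^{1/2}.
\end{equation}
This agrees with the RS rate if $\sqrt N/M$ is bounded and is strictly better if $\sqrt N/M\to\infty$. For $M=N^{1/4}$, the squared slope difference needed for detection falls from order $N^{1/4}/T$ to order $(\log N)/T$. We then prove lower bounds for all tests, including those that know the error distribution. The price of these results is a condition on the regressors: they must vary over time and be asymptotically uncorrelated with their distant lags.

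Several ingredients come from elsewhere. Ranking a statistic within a randomly placed window of a stationary sequence is the serial method of \citet{BC}. Time shifts are used to test the independence of two series by \citet{harris} and \citet{YS}. \citet{LB} remove regression coefficients through weights adapted to shifted designs, under exchangeable errors. Our estimator is of the type introduced by \citet{hannan}, and our optimal weights correspond to the score for neglected heterogeneity \citep{chesher,gu}. In the independent Gaussian sequence model, the logarithm in \eqref{eq:boundary} appears in \citet{CCT}, and the sharp sparse threshold is due to \citet{ingster}; see also \citet{DJ}. Our contribution is to attain these benchmarks for panel slopes under unknown dependence. This contrasts with the detection of changes in high-dimensional means, where unknown temporal dependence can worsen the minimax rate \citep{LGS}.

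Section~2 states the model and Section~3 defines the tests. Section~4 contains the results and Section~5 concludes. All proofs are in the appendix.

\section{Preliminaries}
The data follow
\begin{equation}\label{eq:model}
y_{it}=a_i+x_{it}'\beta_i+\epsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\end{equation}
with $K$ regressors, $K$ fixed, and unrestricted individual effects $a_i$. We write $x_i$ for the $T\times K$ regressor matrix of unit $i$ and $\epsilon_i$ for its error vector. The null hypothesis is
\[
H_0:\ \beta_1=\dots=\beta_N .
\]

Below, $C$ is a generic constant and $\kappa\in(0,1/2)$ is fixed. We call an array $v_{it}$ \emph{linear} if
\[
v_{it}=\sum_{s\in\mathbb Z}A_{is}\xi_{i,t-s},\qquad \|A_{is}\|\le\rho_s,\qquad \sum_s\rho_s<\infty,
\]
where, for each $i$, the vectors $\xi_{it}$ are i.i.d.\ over $t$ with mean zero and $\E\|\xi_{it}\|^6\le C$. The definition places no restriction on dependence across $i$.

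\begin{assumption}[Errors]\label{A1}
Conditionally on all regressors, $\epsilon_{it}$ is linear with non-random autocovariances $\sigma_i(r)$. The spectra $f_i(\omega)=\sum_r\sigma_i(r)\cos(r\omega)$ take values in $[\kappa,1/\kappa]$.
\end{assumption}

\begin{assumption}[Regressors]\label{A2}
$(a)$ $\E\|x_{it}\|^6\le C$. $(b)$ There are non-random autocovariance functions $S_i(r)=\int e^{\mathrm{i}r\omega}dF_i(\omega)$, with $\sup_i\|S_i(r)\|\to0$ as $r\to\infty$, such that
\[
\max_i\E\Big\|\frac1T\sum_{t=1}^Tx_{it}\Big\|\to0,\qquad
\max_{i}\max_{0\le r<T}\E\Big\|\frac1T\sum_{t=1}^{T-r}\{x_{it}x_{i,t+r}'-S_i(r)\}\Big\|\to0 .
\]
$(c)$ The eigenvalues of $S_i(0)$ lie in $[2\kappa,1/(2\kappa)]$.
\end{assumption}

\begin{assumption}[Cross section]\label{A3}
One of the following holds.
\begin{description}
\item[(E)] Given the regressors, the error processes are independent across units.
\item[(X)] The regressors are linear with autocovariances $S_i(r)$, independent across units, and independent of the errors.
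\end{description}
\end{assumption}

The independent errors of RS satisfy Assumptions~\ref{A1} and \ref{A3}(E) with $f_i=\sigma_i^2$. Case (E) allows any cross-sectional dependence in the regressors. Case (X) allows any cross-sectional dependence in the errors, including strong factors whose number is unknown or grows with $N$.

Assumption~\ref{A2}(b) is not made by RS. It holds for linear regressors, but does not require stationarity. The zero mean is a normalization, because our statistics are unchanged by unit-specific constants in $x_{it}$. As in any model with individual effects, only variation over time is used. The information per period in unit $i$ is
\[
Q_i=\int f_i(\omega)^{-1}\,dF_i(\omega),
\]
which is $S_i(0)/\sigma_i^2$ when the errors are serially independent.

\section{Test Statistics}
Fix a number $L\ge1$ of placebos. Choose an integer spacing $q$ with $q\to\infty$ and $q/T\to0$, and put $p=\lceil\log T\rceil$. All regressions use the window $\mathcal T=\{6Lq+1,\dots,T-6Lq\}$, of length $n=T-12Lq$.

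\subsection{The placebo regressions}
For each unit $i$ and each integer shift $|h|\le3L$, consider one of the following regressions over $t\in\mathcal T$:
\begin{align*}
\text{version E:}&\quad y_{i,t+hq}\ \text{ on a constant and }x_{i,t+kq},\quad |k|\le3L;\\
\text{version X:}&\quad y_{it}\ \text{ on a constant and }x_{i,t+(h+k)q},\quad |k|\le3L.
\end{align*}
Version E shifts the errors and version X shifts the regressors. Each is used in the corresponding case of Assumption~\ref{A3}. We call the regressor with $k=0$ \emph{focal}. Its coefficient is $\beta_i$ if $h=0$, and zero otherwise.

Let $P^\perp$ be the $n\times n$ demeaning matrix and $D$ the matrix of the $(6L+1)K$ demeaned regressors. Set $R_{ih}=1$, and say that the unit is retained, if the eigenvalues of $D'D/n$ lie in $[\kappa,1/\kappa]$. Otherwise set $R_{ih}=0$. For a retained unit, $\tilde\beta_{ih}$ denotes the least squares estimate of the focal coefficient.

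We also need a weighted estimate. For an even function $g$ with Fourier coefficients $g_r$, let $\Sigma(g)=(g_{t-s})$ be its Toeplitz matrix and $\mathcal F_pg=\sum_{|r|<p}(1-|r|/p)g_r\cos(r\omega)$ its Fej\'er mean. Let $\hat\sigma(r)$ be the sample autocovariances of the least squares residuals, with divisor $n$. Let $\hat f$ be $\sum_{|r|<p}(1-|r|/p)\hat\sigma(r)\cos(r\omega)$, censored to $[\kappa,1/\kappa]$. Put $\hat W=\Sigma(\mathcal F_p(1/\hat f))$, and let $\hat C$ consist of the $K$ focal rows of $(D'\hat WD)^{-1}D'\hat WP^\perp$. With $y$ the vector of dependent variables, define
\[
\hat\beta_{ih}=\hat Cy,\qquad \hat Q_{ih}=\{n\,\hat C\Sigma(\hat f)\hat C'\}^{-1},\qquad
d_{ih}=\sqrt n\Big\{\hat\beta_{ih}-\Big(\sum_j\hat Q_{jh}\Big)^{-1}\sum_j\hat Q_{jh}\hat\beta_{jh}\Big\}.
\]
These three quantities are set to zero when $R_{ih}=0$.

\subsection{The dispersion statistic}
Let $B(\cdot)$ be a continuous map from positive definite matrices to nonzero positive semidefinite matrices. The PY weighting is $B(Q)=Q$. Put $B_i=B(Q_i)$, and $\hat B_{ih}=B(\hat Q_{ih})$ for retained units and zero otherwise. Define
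\begin{equation}\label{eq:S}
\mathcal S_h=\frac1{2L}\sum_{L<|k|\le2L}\ \sum_{i=1}^NR_{i,h+k}\,d_{ih}'\big(\hat B_{ih}d_{ih}-2\hat B_{i,h+k}d_{i,h+k}\big),\qquad |h|\le L .
\end{equation}
The first term in parentheses gives a Swamy statistic. The second matters under the alternative. Estimated weights may be correlated with the estimation errors, which creates a term linear in the slope differences. When $N$ is large relative to $T$, that term could exceed the signal. The correction makes its mean exactly zero.

\subsection{The small-group statistic and critical values}
To detect a few large deviations we use
\begin{equation}\label{eq:G}
\mathcal G_h=\frac1N\sum_{i\ne j}R_{ih}R_{jh}\min\big\{\exp\big(\theta n\|\tilde\beta_{ih}-\tilde\beta_{jh}\|^2\big),\,T\big\}.
\end{equation}
Here $0<\theta<c_6\kappa^2/(8K)$ is fixed, and $c_6$ is the absolute constant in \eqref{eq:FN} below.

Draw $U$ uniformly from $\{0,\dots,L\}$, independently of the data, and set
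\[
p_{\mathcal S}=\frac{\#\{h:\ -U\le h\le L-U,\ \ \mathcal S_h\ge\mathcal S_0\}}{L+1}.
\]
Define $p_{\mathcal G}$ in the same way. For $\alpha\ge2/(L+1)$, the \emph{combined test} rejects when $p_{\mathcal S}\le\alpha-1/(L+1)$ or $p_{\mathcal G}=1/(L+1)$.

\section{Asymptotic Local Power Analysis}
Following RS, partition the units into groups $G_1$ and $G_2$ with $\#G_2=M\ge1$, and consider the doubly local alternatives
\[
H_{1,n}:\quad\beta_i=\begin{cases}\beta,&i\in G_1,\\ \beta+\lambda/\gamma,&i\in G_2,\end{cases}
\]
where $\lambda\neq0$ is fixed and $\gamma\to\infty$. Limits are taken as $N,T\to\infty$ with $M/N\to m_0\in[0,1)$. With $\bar\beta=(\sum_iQ_i)^{-1}\sum_iQ_i\beta_i$, define
\begin{equation}\label{eq:delta}
\delta_B=\frac{T\sum_i(\beta_i-\bar\beta)'B_i(\beta_i-\bar\beta)}{\big[2\sum_i\tr\{(B_iQ_i^{-1})^2\}\big]^{1/2}} .
\end{equation}
For independent standard normal variables $\eta_0,\dots,\eta_L$, let
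\[
\Pi_L(\delta)=\Prob\Big(1+\#\big\{1\le h\le L:\ \eta_h\ge\eta_0+\delta/\sqrt{1+1/L}\big\}\le\alpha(L+1)\Big).
\]
By the law of large numbers, $\Pi_L(\delta)\to\Phi(\delta-z_\alpha)$ as $L\to\infty$, where $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Thus $\delta_B$ plays the role of a normal noncentrality parameter.

\begin{theorem}\label{T1}\leavevmode
\begin{description}
\item[(Size)] In version E, suppose that $(\epsilon_{1t},\dots,\epsilon_{Nt})$ is strictly stationary given the regressors. In version X, suppose that $(x_{1t},\dots,x_{Nt})$ is strictly stationary given the errors. Then, under $H_0$ and with no further assumption,
\[
\Prob(p_{\mathcal S}\le\alpha)\le\alpha,\qquad\Prob(p_{\mathcal G}\le\alpha)\le\alpha
\]
for all $\alpha\in(0,1)$, all $N$ and all $T>12Lq$. The combined test has size at most $\alpha$.

\item[(Local power)] Suppose Assumptions~\ref{A1}--\ref{A3} hold. Under $H_{1,n}$, if $\sqrt{MT}/(\gamma N^{1/4})\to c\in[0,\infty)$, then
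\[
\Prob(p_{\mathcal S}\le\alpha)=\Pi_L(\delta_B)+o(1).
\]

\item[(Boundary)] Suppose Assumptions~\ref{A1}--\ref{A3} hold, $B(\cdot)$ takes positive definite values, and $MT/\sqrt N\to\infty$. Under $H_{1,n}$, the power of the combined test tends to one if
\[
\frac{T}{\gamma^2\log(1+\sqrt N/M)}\to\infty .
\]
\end{description}
\end{theorem}

The power statements hold for every sequence of groups $G_2$. For positive definite weights, $\delta_B$ is of exact order $MT/(\gamma^2\sqrt N)$. The second part therefore proves the conjecture of RS in both cases of Assumption~\ref{A3}, with no condition linking $N$ and $T$.

The third part goes beyond their boundary. Suppose that $M/\sqrt N\to0$ and $c>0$. The PY, SC and BRS tests then have limiting power below one, while the combined test is consistent. The condition $MT/\sqrt N\to\infty$ is automatic in this case, since $\gamma\to\infty$. The combined test also remains consistent between the two boundaries, where those three tests have trivial power.

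\subsection{On the noncentrality parameter}
For $B(Q)=Q$, whenever the averages $Q^{(G)}=\lim(\#G)^{-1}\sum_{i\in G}Q_i$ exist, \eqref{eq:delta} converges to
\[
\frac{c^2}{\sqrt{2K}}\,\lambda'\big(Q^{(G_2)}-m_0Q^{(G_2)}Q^{-1}Q^{(G_2)}\big)\lambda ,
\]
where $Q$ is the average over all units. With independent errors this is the PY parameter in Theorem~1 of RS. With dependent errors the same formula holds, with $S_i(0)/\sigma_i^2$ replaced by $Q_i$. Serial correlation can even raise power. If the regressors are serially uncorrelated and the errors are AR(1) with coefficient $\phi$ and unit variance, then $Q_i=S_i(0)(1+\phi^2)/(1-\phi^2)$.

RS find that the ranking of their three tests depends on the design. The next result gives the best power that any test can have. Since the deviating units are unknown, we consider \emph{average power}, that is, power averaged over all sets $G_2$ of size $M$. Assuming that the limit exists, put
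\[
\delta^*=c^2(1-m_0)\Big\{\lim\frac1{2N}\sum_{i=1}^N(\lambda'Q_i\lambda)^2\Big\}^{1/2}.
\]

\begin{theorem}\label{T2}
Suppose Assumptions~\ref{A1} and \ref{A2} hold and $\max_iT^{-1}\sum_t\|x_{it}\|^2=O_p(1)$. Let the errors be Gaussian, independent across units and independent of the regressors. Consider any tests whose rejection probability under $H_0$ is at most $\alpha+o(1)$, uniformly in the common slope. The tests may depend on $f_1,\dots,f_N$, $M$, $\lambda$ and $\gamma$.
\begin{description}
\item[(Boundary)] If $T/\{\gamma^2\log(1+\sqrt N/M)\}\to0$, their average power is at most $\alpha+o(1)$.
\item[(Envelope)] If $M/\sqrt N\to\infty$ and $\sqrt{MT}/(\gamma N^{1/4})\to c\in(0,\infty)$, their average power is at most $\Phi(\delta^*-z_\alpha)+o(1)$. The test $\{p_{\mathcal S}\le\alpha\}$ with $B(Q)=Q\lambda\lambda'Q$ has average power $\Pi_L(\delta^*)+o(1)$.
\end{description}
\end{theorem}

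Hence \eqref{eq:boundary} cannot be improved under Assumptions~\ref{A1}--\ref{A3}, and a large $L$ brings the power arbitrarily close to the envelope. For $K>1$ the optimal weight depends on the direction of $\lambda$. For $K=1$ the single choice $B(Q)=Q^2$ is optimal for all $\lambda$.

This choice settles the comparison in the scalar benchmark of RS for a representative group $G_2$. When $m_0=0$, their three parameters, taking the square root for BRS, have the form
\[
\frac{c^2\lambda^2}{\sqrt2}\,\lim\frac{N^{-1}\sum_iw_iQ_i}{(N^{-1}\sum_iw_i^2)^{1/2}},
\]
with $w_i=1$ for PY, $w_i=\sigma_i^2$ for SC, and $w_i=\sigma_i^2S_i(0)$ for BRS. By the Cauchy--Schwarz inequality, $\delta^*$ is at least as large as each of them. It is strictly larger unless $w_i$ is asymptotically proportional to $Q_i$. This comparison does not require normality.

\subsection{Panels with very small groups}
Let $M=\lfloor N^{1-\vartheta}\rfloor$ with $1/2<\vartheta<1$. For Gaussian errors the constant in \eqref{eq:boundary} can also be found. Define
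\[
\mathcal E_h=\sum_{i=1}^N\min\big\{\exp(d_{ih}'\hat Q_{ih}d_{ih}/4),\sqrt N\big\},\qquad
r^*(\vartheta)=\begin{cases}\vartheta-1/2,&\vartheta\le3/4,\\ (1-\sqrt{1-\vartheta})^2,&\vartheta>3/4,\end{cases}
\]
and form $p_{\mathcal E}$ as before. The size statement of Theorem~\ref{T1} applies to $p_{\mathcal E}$, with the same proof.

\begin{theorem}\label{T3}
Suppose Assumptions~\ref{A1} and \ref{A2} hold, the errors are as in Theorem~\ref{T2}, and $\log N\le\sqrt T$.
\begin{description}
\item[(a)] If $T\min_{i\in G_2}\lambda'Q_i\lambda/\gamma^2=2r\log N$ for a fixed $r>r^*(\vartheta)$, then in version E, $p_{\mathcal E}=1/(L+1)$ with probability tending to one.
\item[(b)] If $\max_i\lambda'x_i'\Var(\epsilon_i)^{-1}x_i\lambda/\gamma^2\le2r\log N$ with probability tending to one, for a fixed $r\in(0,r^*(\vartheta))$, then every test of asymptotic level $\alpha$ has average power at most $\alpha+o(1)$.
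\end{description}
\end{theorem}

The two bounds match when $T^{-1}x_i'\Var(\epsilon_i)^{-1}x_i$ converges to a common limit uniformly in $i$. Not knowing the $N$ spectra then has no effect on the threshold.

\subsection{Panels with many groups}
Finally, consider a partition $G_1,\dots,G_P$, where $P$ may grow with $N$, and the alternatives
\[
H_{2,n}:\quad\beta_i=\beta\ \text{ for }i\in G_1,\qquad\beta_i=\beta+\lambda_j/\gamma\ \text{ for }i\in G_j,\quad j=2,\dots,P,
\]
with $\|\lambda_j\|$ bounded away from zero and infinity.

\begin{corollary}\label{C1}
Theorem~\ref{T1} holds under $H_{2,n}$, with $M=N-\#G_1$ and $\delta_B$ given by \eqref{eq:delta}.
\end{corollary}

\section{Conclusions}
Time variation in the regressors provides exact replicas of the estimation errors in a panel with stationary errors. Using them, we obtain a test of slope homogeneity that is valid in finite samples, retains the local power found by RS under unknown dependence, and has the optimal boundary for small groups.

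The power results do not cover predetermined regressors, or common factors that drive both the regressors and the errors. When $M\asymp\sqrt N$ we identify the optimal rate but not the envelope. The test discards $12Lq$ periods and uses many controls, so it is intended for long panels. We have not studied its finite-sample power.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section{Proofs}
We first record the exact structure of the placebo regressions, then approximate the moments of a single unit, and finally sum over units. The approximation is used for variances but not for null means, so no rate of convergence is needed.

Write $\|X\|_k=(\E\|X\|^k)^{1/k}$. Let $e$ be the vector of errors in regression $(i,h)$, and put $Z_{ih}=\sqrt n\,\hat Ce$. Let $\tilde Z_{ih}$ be its least squares counterpart. Both are zero when $R_{ih}=0$.

\begin{lemma}\label{L1}
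For a retained unit,
\[
\hat\beta_{ih}=\beta_i\I\{h=0\}+Z_{ih}/\sqrt n,\qquad\tilde\beta_{ih}=\beta_i\I\{h=0\}+\tilde Z_{ih}/\sqrt n .
\]
The vector $(R_{ih},\hat Q_{ih},Z_{ih},\tilde Z_{ih})$ is a function of $(x_{it},\epsilon_{i,t+hq})_t$ in version E, and of $(x_{i,t+hq},\epsilon_{it})_t$ in version X. The function does not depend on $h$, $a_i$ or $\beta_i$.
\end{lemma}
\begin{proof}
The regressor that generates the dependent variable is included in the regression, with $k=h$ in version E and $k=-h$ in version X. It is focal exactly when $h=0$. The residuals, and hence $\hat f$ and $\hat C$, therefore depend only on $D$ and $e$. Finally, $\hat C$ maps the focal regressor to the identity and annihilates the constant and all other regressors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}, size]
Under $H_0$ the common slope cancels from $d_{i0}$ and from $\tilde\beta_{i0}-\tilde\beta_{j0}$. By Lemma~\ref{L1} and stationarity, $(\mathcal S_{-u},\dots,\mathcal S_{L-u})$ has the law of $(\mathcal S_0,\dots,\mathcal S_L)$ for each $u=0,\dots,L$. Hence
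\[
\Prob(p_{\mathcal S}\le\alpha)=\frac1{L+1}\E\sum_{u=0}^L\I\big\{\#\{0\le h\le L:\mathcal S_h\ge\mathcal S_u\}\le\alpha(L+1)\big\}.
\]
At most $\alpha(L+1)$ of the indicators equal one. The same argument applies to $\mathcal G$, and a union bound handles the combined test.
\end{proof}

From now on, $\E_*$ is expectation given all regressors in case (E), and given all errors in case (X). Under this conditioning, the sequences $(R_{ih},\hat Q_{ih},Z_{ih},\tilde Z_{ih})_h$ are independent across $i$ and stationary in $h$.

We use three facts about a linear array. For non-random weights $w_t$, write $\sum_tw_tv_{it}=\sum_sb_s\xi_{is}$. The inequalities of Young and Rosenthal give
\begin{equation}\label{eq:lin}
\sum_s\|b_s\|^k\le C\sum_t|w_t|^k\quad(2\le k\le6),\qquad\Big\|\sum_tw_tv_{it}\Big\|_6\le C\Big(\sum_tw_t^2\Big)^{1/2}.
\end{equation}
If $v_{it}$ is scalar then, for every interval $I$ and lag $r$,
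\begin{equation}\label{eq:acov}
\Var\Big(\sum_{t\in I}v_{it}v_{i,t+r}\Big)\le C\,\#I .
\end{equation}
Indeed, for fixed $s,s'$ the products $(A_{is}\xi_{i,t-s})(A_{is'}\xi_{i,t+r-s'})$ are uncorrelated over $t$, and Minkowski's inequality applies to the sum over $s,s'$.

\begin{lemma}\label{L2}
Under Assumptions~\ref{A1}--\ref{A3}, the following hold uniformly in $i$ and $|h|\le3L$.
\begin{description}
\item[(a)] $\|Z_{ih}\|_5\le C$. For retained units, the eigenvalues of $\hat Q_{ih}$ lie in $[1/C,C]$.
\item[(b)] $\E\big(1-R_{ih}+\|\hat Q_{ih}-Q_i\|+\|\hat B_{ih}-B_i\|\big)\to0$.
\item[(c)] Each $\E_*$-moment of $(Z_{ih})_{|h|\le3L}$ of order at most four differs from the corresponding moment of independent $\mathrm N(0,Q_i^{-1})$ vectors by a term that tends to zero in $L^1$.
\end{description}
\end{lemma}
\begin{proof}
We omit the index $i$. All bounds are uniform in it.

\emph{Step 1: estimated weights.} Put $\bar f=\mathcal F_pf$, $\bar W=\Sigma(\mathcal F_p(1/\bar f))$ and $W=\Sigma(1/f)$. Fej\'er means and Toeplitz eigenvalues stay within the range of the function, so $\hat W$, $\bar W$ and $W$ have eigenvalues in $[\kappa,1/\kappa]$. The autocovariances are dominated by a summable sequence. The spectra are therefore equicontinuous, and $\sup|\bar f-f|+\|\bar W-W\|\to0$.

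Let $\bar C$ be $\hat C$ with $\bar W$ in place of $\hat W$. For retained units put $Z^\dagger=\sqrt n\,\bar Ce$ and $V^\dagger=n\bar C\Sigma(f)\bar C'$, which is the variance of $Z^\dagger$ given the regressors. Let $J_r$ have entries $\I\{t-s=r\}$, and define
\[
\Delta=\min\Big\{1,\sum_{|r|<p}|\hat\sigma(r)-\sigma(r)|\Big\},\qquad Y=\sum_{|r|<p}\|n^{-1/2}D'J_rP^\perp e\| .
\]
Censoring is a contraction, so $\sup|\hat f-\bar f|\le C\Delta$. Thus $\hat W-\bar W$ has norm at most $C\Delta$, and is a combination of the $J_r$, $|r|<p$, with coefficients bounded by $C\Delta$. For retained units this gives
\begin{equation}\label{eq:approx}
\|Z_h-Z^\dagger\|\le C\Delta Y,\qquad\|\hat Q_h^{-1}-V^\dagger\|\le C\Delta+o(1),
\end{equation}
where the $o(1)$ term is non-random. Also $\|\sqrt n\hat C\|\le C$, and $n\hat C\hat C'\ge\kappa I$ because $\hat C$ maps the focal block of $D$ to the identity. This bounds the eigenvalues of $\hat Q_h$, and likewise those of $V^\dagger$.

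The residual vector is $e$ minus its projection on a space of bounded dimension that is determined by the regressors. That projection has bounded second moment. With \eqref{eq:acov}, we get $\E\Delta\le Cp/\sqrt n$. By \eqref{eq:lin} and Assumption~\ref{A2}(a), $\|Y\|_6\le Cp$ and $\|R_hZ^\dagger\|_6\le C$. H\"older's inequality gives
\[
\|\Delta Y\|_5\le\|\Delta\|_{30}\|Y\|_6\le Cp\,(p/\sqrt n)^{1/30}\to0 ,
\]
which completes (a).

\emph{Step 2: the design.} Let $g$ be an even trigonometric polynomial of fixed degree with bounded coefficients. Since $q\to\infty$ and $q/T\to0$, Assumption~\ref{A2}(b) implies
\begin{equation}\label{eq:gram}
\E\Big\|n^{-1}D'\Sigma(g)D-I_{6L+1}\otimes\int g\,dF\Big\|\to0 .
\end{equation}
Taking $g=1$ shows that $\Prob(R_h=1)\to1$. Uniform approximation by Fej\'er means extends \eqref{eq:gram} to $g=1/f$. The same approximation gives $\|W\iota-\iota/f(0)\|=o(\sqrt n)$, where $\iota$ is the vector of ones.

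Let $X$ be the focal regressor before demeaning. Its sample mean tends to zero, and $D'\iota=0$. It follows that $\|\sqrt n\bar C-n^{-1/2}Q^{-1}X'W\|\to0$ in probability. These matrices depend only on the regressors. With $s_h=n^{-1/2}X'We$, Step~1 therefore yields
\begin{equation}\label{eq:score}
Z_h=Q^{-1}s_h+o_p(1),\qquad V^\dagger=Q^{-1}\Var(s_h\mid x)Q^{-1}+o_p(1).
\end{equation}
The first remainder is bounded in $L^5$, so it tends to zero in $L^4$.

\emph{Step 3: moments of the scores.} Fix $m$, let $g=\mathcal F_m(1/f)$, and put $v_t=\sum_rg_r\epsilon_{t-r}$. Given the regressors, this process is linear with spectrum $g^2f$. Denote its autocovariances by $\sigma_v(r)$. By \eqref{eq:lin}, up to an $L^6$ error that vanishes as $T\to\infty$ and then $m\to\infty$, the score $s_h$ equals
\[
n^{-1/2}\sum_{t\in\mathcal T}x_tv_{t+hq}\quad\text{(version E)},\qquad n^{-1/2}\sum_{t\in\mathcal T}x_{t+hq}v_t\quad\text{(version X)}.
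\]
Under $\E_*$ these sums are linear forms in independent innovations. By \eqref{eq:lin}, their joint third and fourth cumulants are $O(n^{-1/2})$ in $L^1$. Let $\hat S$ and $\hat\sigma_v$ be the uncentered sample autocovariances of $x$ and $v$ on $\mathcal T$. The conditional covariance of the sums at shifts $h$ and $h'$ is, respectively,
\[
\sum_r\sigma_v(r)\,\hat S\big(r+(h-h')q\big),\qquad\sum_rS(r)\,\hat\sigma_v\big(r+(h-h')q\big).
\]
In each series the first factor is dominated by a summable sequence and the second is bounded in $L^3$. Apply Assumption~\ref{A2}(b) in the first case and \eqref{eq:acov} in the second. Both series then differ from $\I\{h=h'\}\int g^2f\,dF$ by a term that tends to zero in $L^2$. The integral tends to $Q$ as $m\to\infty$, which proves (c).

The calculation given the regressors, with $h=h'$, uses only Assumptions~\ref{A1} and \ref{A2}. Thus $\Var(s_h\mid x)=Q+o_p(1)$ in both versions. Part (b) now follows from \eqref{eq:approx}, \eqref{eq:score}, and the uniform continuity of $B(\cdot)$ on compact sets.
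\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1} and Corollary~\ref{C1}, local power]
Put $\mu_i=\sqrt n(\beta_i-\bar\beta)$ and $\mathcal D^2=\sum_i\|\mu_i\|^2$. Under $H_{1,n}$ or $H_{2,n}$,
\begin{equation}\label{eq:D}
\mathcal D^2\asymp MT/\gamma^2 .
\end{equation}
The upper bound holds because $\bar\beta$ minimizes $\sum_i(\beta_i-b)'Q_i(\beta_i-b)$ over $b$. The lower bound follows from $\mathcal D^2\ge(2N)^{-1}\sum_{i,j}\|\mu_i-\mu_j\|^2$ and $m_0<1$.

By Lemma~\ref{L1},
\[
d_{ih}=R_{ih}\big(Z_{ih}-\bar Z_h+\I\{h=0\}(\mu_i-\bar\mu)\big),
\]
where $\bar Z_h$ is the $\hat Q_{ih}$-weighted mean of the $Z_{ih}$, and $\bar\mu$ is the $\hat Q_{i0}$-weighted mean of the $\mu_i$. Define $\zeta=(\sum_i\E_*\hat Q_{ih})^{-1}\sum_i\E_*\hat Q_{ih}Z_{ih}$, with $\zeta=0$ if the inverse does not exist. By stationarity, $\zeta$ does not depend on $h$. Conditional independence, Lemma~\ref{L2} and $\sum_iQ_i\mu_i=0$ give
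\begin{equation}\label{eq:centre}
\bar Z_h=\zeta+O_p(N^{-1/2}),\qquad\zeta=o_p(1),\qquad\bar\mu=o_p(\mathcal D/\sqrt N).
\end{equation}

\emph{The null component.} Let $\mathcal S_h^0$ be \eqref{eq:S} with all $\mu_i$ set to zero. For $0<|h|\le L$, neither $h$ nor any $h+k$ in \eqref{eq:S} is zero, so $\mathcal S_h=\mathcal S_h^0$. Define
\[
\psi_{ih}(z)=\frac1{2L}\sum_{L<|k|\le2L}R_{ih}R_{i,h+k}(Z_{ih}-z)'\big\{\hat B_{ih}(Z_{ih}-z)-2\hat B_{i,h+k}(Z_{i,h+k}-z)\big\}.
\]
The statistic $\mathcal S_h^0$ is quadratic in the centering vectors $\bar Z_{h'}$, with Hessian $O(N)$. Its gradient at $\zeta$ is a combination of sums of the form $\sum_iR_{ih}R_{i,h+k}\hat B_{ih'}(Z_{ih''}-\zeta)$. These are $o_p(N)$ by Lemma~\ref{L2} and conditional independence. Hence \eqref{eq:centre} gives $\mathcal S_h^0=\sum_i\psi_{ih}(\zeta)+o_p(\sqrt N)$.

By stationarity, $\mathfrak m=\sum_i\E_*\psi_{ih}(\zeta)$ is exactly the same for all $h$. The conditional variance of $\sum_i\{\psi_{ih}(\zeta)-\psi_{ih}(0)\}$ is $o_p(N)$. Therefore
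\begin{equation}\label{eq:null}
\mathcal S_h^0=\mathfrak m+\sum_i\{\psi_{ih}(0)-\E_*\psi_{ih}(0)\}+o_p(\sqrt N).
\end{equation}

Fix $U=u$ and restrict $h$ to $\{-u,\dots,L-u\}$. By Lemma~\ref{L2} and H\"older's inequality, the conditional covariances of the $\psi_{ih}(0)$ can be computed, up to a uniform $o(1)$ in $L^1$, with $R_{ih}=1$, $\hat B_{ih}=B_i$ and independent $Z_{ih}\sim\mathrm N(0,Q_i^{-1})$. All the shifts $h+k$ lie outside $\{-u,\dots,L-u\}$. In this Gaussian model the $\psi_{ih}(0)$ are thus uncorrelated across $h$, with variance
\[
\Big(2+\frac4{2L}\Big)\tr\{(B_iQ_i^{-1})^2\}.
\]
The sum of these variances over $i$, denoted $V_N$, is of exact order $N$. Moreover, $\E|\psi_{ih}(0)|^{5/2}\le C$. Lyapunov's theorem, applied conditionally to \eqref{eq:null}, shows that the $L+1$ variables $(\mathcal S_h^0-\mathfrak m)/\sqrt{V_N}$ converge jointly to independent standard normals.

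\emph{The effect of the alternative.} Let $\bar R_i=(2L)^{-1}\sum_{L<|k|\le2L}R_{ik}$. Expanding \eqref{eq:S} gives
\[
\mathcal S_0-\mathcal S_0^0=\sum_i\bar R_i(\mu_i-\bar\mu)'\hat B_{i0}(\mu_i-\bar\mu)+2\sum_i(\mu_i-\bar\mu)'w_i,
\]
where
\[
w_i=\frac1{2L}\sum_{L<|k|\le2L}R_{i0}R_{ik}\big\{\hat B_{i0}(Z_{i0}-\bar Z_0)-\hat B_{ik}(Z_{ik}-\bar Z_k)\big\}.
\]
By Lemma~\ref{L2}(b) and \eqref{eq:centre}, the first sum is $\sum_i\mu_i'B_i\mu_i+o_p(\mathcal D^2)$.

Replacing each $\bar Z_k$ by $\zeta$ changes $w_i$ by $O_p(N^{-1/2})$ uniformly in $i$, and so changes the second sum by $O_p(\mathcal D)$. After this replacement, $\E_*w_i=0$ exactly. Indeed, stationarity gives
\[
\E_*\big[R_{i0}R_{ik}\hat B_{ik}(Z_{ik}-\zeta)\big]=\E_*\big[R_{i,-k}R_{i0}\hat B_{i0}(Z_{i0}-\zeta)\big],
\]
and the range of $k$ is symmetric. Conditional independence now yields $\sum_i\mu_i'w_i=O_p(\mathcal D)$ and $\sum_iw_i=O_p(\sqrt N)$. We conclude that
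\begin{equation}\label{eq:shift}
\mathcal S_0-\mathcal S_0^0=\sum_i\mu_i'B_i\mu_i+o_p(\mathcal D^2)+O_p(\mathcal D).
\end{equation}
No bound on $\mathcal D$ has been used so far. Under the stated condition, \eqref{eq:D} gives $\mathcal D^2=O(\sqrt N)$. The right side of \eqref{eq:shift}, divided by $\sqrt{V_N}$, is then $\delta_B/\sqrt{1+1/L}+o_p(1)$. As $\delta_B$ is bounded, the claim follows along every subsequence on which $\delta_B$ converges, and hence in general.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1} and Corollary~\ref{C1}, boundary]
Put $\nu=\sqrt N/M$. By passing to subsequences, we may suppose that $\nu$ is bounded or that $\nu\to\infty$.

If $\nu$ is bounded, then $\log(1+\nu)\asymp\nu$, so $\mathcal D^2/\sqrt N\to\infty$. The $B_i$ are uniformly positive definite. By \eqref{eq:null} and \eqref{eq:shift}, $p_{\mathcal S}=1/(L+1)$ with probability tending to one.

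Now let $\nu\to\infty$. The Fuk--Nagaev inequality \citep{nagaev} states that, for independent centered variables $X_s$ and absolute constants $c_6,C_6>0$,
\begin{equation}\label{eq:FN}
\Prob\Big(\Big|\sum_sX_s\Big|>u\Big)\le2\exp\Big(-\frac{c_6u^2}{\sum_s\E X_s^2}\Big)+\frac{C_6}{u^6}\sum_s\E X_s^6 .
\end{equation}
Given the regressors, each coordinate of $\tilde Z_{ih}$ is a linear form in the errors with variance at most $\kappa^{-2}$. Its $t$-th weight is bounded by $Cn^{-1/2}$ times the norm of the $t$-th row of $D$. By \eqref{eq:lin}, \eqref{eq:FN} and Assumption~\ref{A2}(a),
\[
\Prob(\|\tilde Z_{ih}\|>u)\le2K\exp(-c_6\kappa^2u^2/K)+CT^{-2},\qquad u\ge1 .
\]
Integrating, and using the bound on $\theta$, we get $\E\min\{\exp(8\theta\|\tilde Z_{ih}\|^2),T^2\}\le C$.

Let $\mathcal G_h^0$ be \eqref{eq:G} with $\tilde Z_{ih}$ in place of $\sqrt n\tilde\beta_{ih}$, so that $\mathcal G_h=\mathcal G^0_h$ for $h\ne0$. By the last bound, its summands have bounded second moments. Each summand is conditionally independent of all but at most $4N$ others. Since $\E_*\mathcal G_h^0$ does not depend on $h$, it follows that $\mathcal G_h^0-\mathcal G_0^0=O_p(\sqrt N)$.

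Let $\mu=\sqrt n\min_j\|\lambda_j\|/\gamma$, with $\lambda_2=\lambda$ under $H_{1,n}$. Then $\mu^2/\log\nu\to\infty$. Pairs within $G_1$ contribute equally to $\mathcal G_0$ and $\mathcal G_0^0$. All other pairs contribute $O_p(M)$ to $\mathcal G_0^0$. By Markov's inequality, with probability tending to one, at least half of the units in $G_1$ and at least half of those outside it are retained and have $\|\tilde Z_{i0}\|\le\mu/4$. On this event,
\[
\mathcal G_0-\mathcal G_0^0\ge\frac{M(N-M)}{2N}\min\{e^{\theta\mu^2/4},T\}-O_p(M).
\]
Both $e^{\theta\mu^2/4}/\nu$ and $T/\nu$ diverge. The right side, divided by $\sqrt N$, therefore diverges as well. Thus $p_{\mathcal G}=1/(L+1)$ with probability tending to one.
\end{proof}

The lower bounds compare a group of fixed size with independent group memberships. The following lemma adapts an argument of \citet{HNW} to units that are not identically distributed.

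\begin{lemma}\label{L3}
Let $P_{i0},P_{i1}$ be densities, $\pi=M/N\in(0,1)$, and $\bar P_i=(1-\pi)P_{i0}+\pi P_{i1}$. Put $\varrho=\max_i\pi(1-\pi)\int(P_{i1}-P_{i0})^2/\bar P_i$. Let $\mathbb M$ be the average of $\prod_{i\in G}P_{i1}\prod_{i\notin G}P_{i0}$ over all sets $G$ of size $M$. Then $\chi^2(\mathbb M\,\|\prod_i\bar P_i)\le\sum_{k\ge1}(e\varrho)^k$.
\end{lemma}
\begin{proof}
Put $g_i=\sqrt{\pi(1-\pi)}(P_{i1}-P_{i0})/\bar P_i$ and $s_i=(\I\{i\in G\}-\pi)/\sqrt{\pi(1-\pi)}$. The likelihood ratio is the average of $\prod_i(1+s_ig_i)$ over $G$. Under $\prod_i\bar P_i$, the $g_i$ are independent and centered, with variances at most $\varrho$.

Let $\tau_k$ be the $k$-th elementary symmetric polynomial of $s_1,\dots,s_N$, which does not depend on $G$. A product of $k$ distinct $s_i$ has average $\tau_k/\binom Nk$. By orthogonality, $\chi^2\le\sum_{k=1}^N\varrho^k\tau_k^2/\binom Nk$.

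Since $\sum_is_i=0$ and $\sum_is_i^2=N$, the arithmetic--geometric mean inequality gives $\prod_i|1+ws_i|^2\le(1+|w|^2)^N$ for complex $w$. Cauchy's estimate on the circle $|w|^2=k/N$ then yields $\tau_k^2\le(eN/k)^k\le e^k\binom Nk$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Treat the $a_i$ as known, and compare $H_{1,n}$ with the common slope $\beta+\pi\lambda/\gamma$, where $\pi=M/N$. Given the regressors, sufficiency reduces the data to independent variables
\[
Y_i\sim\mathrm N\big(t_i(\I\{i\in G_2\}-\pi),1\big),\qquad t_i^2=\lambda'x_i'\Sigma(f_i)^{-1}x_i\lambda/\gamma^2,
\]
which are standard normal under the null. The Toeplitz matrices are now $T\times T$. Put $\bar t=\max_it_i$, so that $\bar t^{\,2}=O_p(T/\gamma^2)$. In Lemma~\ref{L3} we have $\varrho\le\pi(e^{\bar t^2}-1)$.

Under independent Bernoulli$(\pi)$ memberships, the likelihood ratio is $\prod_i\Lambda_i$, with Hermite expansion
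\[
\Lambda_i=1+\sum_{k\ge2}\frac{b_kt_i^k}{k!}\mathrm{He}_k(Y_i).
\]
Here $b_k$ is the $k$-th central moment of the Bernoulli law, so $|b_k|\le b_2=\pi(1-\pi)$. Under the null, and given the regressors,
\[
\sum_i\E(\Lambda_i-1)^2\le N\pi^2\sum_{k\ge2}\frac{\bar t^{\,2k}}{k!}\le\nu^{-2}(e^{\bar t^2}-1)^2,\qquad\nu=\sqrt N/M .
\]

\emph{Boundary.} Here $\bar t^{\,2}=o_p(\log(1+\nu))$, so Bernoulli's inequality gives $e^{\bar t^2}-1=o_p(\nu)$. Both $\varrho$ and the last display tend to zero in probability. The total variation distance between the null and the averaged alternative therefore tends to zero.

\emph{Envelope.} Here $\bar t=o_p(1)$ and $N\pi^2\bar t^{\,4}=O_p(1)$. By Lemma~\ref{L3}, it suffices to consider independent memberships.

For trigonometric polynomials $g,g'$ of fixed degree, $\Sigma(g)\Sigma(g')-\Sigma(gg')$ has a bounded number of nonzero entries. Uniform approximation gives $T^{-1}\E\|\{\Sigma(f_i)\Sigma(1/f_i)-I\}x_i\|^2\to0$. As in \eqref{eq:gram}, it follows that $T^{-1}x_i'\Sigma(f_i)^{-1}x_i-Q_i\to0$ in $L^1$, uniformly in $i$. This difference is bounded in $L^3$, so it also tends to zero in $L^2$. Hence $\sum_ib_2^2t_i^4/2\to\delta^{*2}$ in probability.

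Write $\Lambda_i-1=u_i+u_i'$, with $u_i=b_2t_i^2(Y_i^2-1)/2$. The $u_i'$ are centered, and the sum of their conditional variances is $O_p(N\pi^2\bar t^{\,6})=o_p(1)$. The largest conditional variance of the $u_i$ is $O_p(1/N)$. Under the null,
\[
\sum_i\log\Lambda_i=\sum_iu_i-\frac12\sum_iu_i^2+o_p(1)\overset{d}{\to}\mathrm N(-\delta^{*2}/2,\delta^{*2}).
\]
The Neyman--Pearson lemma and Le Cam's third lemma give the upper bound.

For $B(Q)=Q\lambda\lambda'Q$, both $\lambda'B_i\lambda$ and $\tr\{(B_iQ_i^{-1})^2\}$ equal $(\lambda'Q_i\lambda)^2$. If $G_2$ is drawn uniformly, the averages of $Q_i$ and $B_i$ over each group differ from the overall averages by $o_p(1)$. Thus $\bar\beta-\beta=\pi\{\lambda+o_p(1)\}/\gamma$, and $\delta_B\to\delta^*$ in probability. Theorem~\ref{T1} holds for every sequence of groups, so the average power tends to $\Pi_L(\delta^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
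(a) Condition on the regressors and use the notation of Lemma~\ref{L2}. Each $n\hat\sigma(j)$, $|j|<p$, is a Gaussian quadratic form whose matrix has bounded norm, and its mean is $n\sigma(j)+O(p)$. After diagonalization, Bernstein's inequality shows that $\Delta\le CpT^{-1/8}$, except with probability $Cp\exp(-T^{3/4}/C)=O(N^{-2})$. For a retained unit $Y/p$ is sub-Gaussian, so $Y\le Cp\sqrt{\log N}$ except with probability $O(N^{-2})$.

Put $\mu=\sqrt n\lambda/\gamma=O(\sqrt{\log N})$, and let $\eta_{ih}=(V^\dagger)^{-1/2}Z^\dagger\sim\mathrm N(0,I_K)$. We may restrict attention to $\|\zeta\|\le1$, an event determined by the regressors. By \eqref{eq:approx}, for each retained unit and for $v\in\{0,\mu\}$,
\begin{equation}\label{eq:chi}
(Z_{ih}+v-\zeta)'\hat Q_{ih}(Z_{ih}+v-\zeta)=\|\eta_{ih}+(V^\dagger)^{-1/2}v\|^2+o(\log N),
\end{equation}
except with probability $O(N^{-2})$. The remainder is uniform.

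Let $\mathcal E_h^0$ be $\mathcal E_h$ with $d_{ih}$ replaced by $Z_{ih}-\zeta$. Since $\E\min\{e^{\|\eta_{ih}\|^2/2},N\}=N^{o(1)}$, its summands have second moments at most $N^{o(1)}$. Hence $\mathcal E_h^0=\mathfrak m'+O_p(N^{1/2+o(1)})$, where $\mathfrak m'\le N^{1+o(1)}$ is the same for all $h$. The units in $G_2$ contribute $O_p(MN^{o(1)})=o_p(\sqrt N)$ to this sum.

The actual centering vector in $d_{ih}$ is $\zeta+O_p(N^{-1/2})$, by \eqref{eq:centre} and $M\|\mu\|/N=o(N^{-1/2})$. The logarithm of a summand is Lipschitz in $d_{ih}$ with constant $C\sqrt{\log N}$. Using the actual centering thus multiplies each statistic by $1+O_p(\sqrt{(\log N)/N})$. It remains to show that, with centering $\zeta$ and $v=\mu$, the units in $G_2$ contribute at least $N^{1/2+\varepsilon}$ at $h=0$, for some $\varepsilon>0$.

By the proof of Lemma~\ref{L2}, with probability tending to one, at least $M/2$ of these units are retained and satisfy $\mu'(V^\dagger)^{-1}\mu\ge(2r-o(1))\log N$. Let $s=\min\{4r,1\}$. Independently across such units, the squared norm in \eqref{eq:chi} exceeds $2s\log N$ with probability at least $N^{-(\sqrt s-\sqrt r)_+^2+o(1)}$. Put
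\[
b=1-\vartheta-(\sqrt s-\sqrt r)_+^2 .
\]
If $r\le1/4$, then $b+s/2=1-\vartheta+r>1/2$, because $r^*(\vartheta)\ge\vartheta-1/2$. If $r>1/4$, then $s=1$ and $\sqrt r>1-\sqrt{1-\vartheta}$, so $b>0$. In both cases $b>0$ and $b+s/2>1/2$. By Chebyshev's inequality, with probability tending to one at least $N^{b-o(1)}$ units exceed the threshold. Each contributes at least $N^{s/2-o(1)}$, which proves (a).

(b) Compare $H_{1,n}$ with the common slope $\beta$. Given the regressors, the data reduce to $Y_i\sim\mathrm N(t_i\I\{i\in G_2\},1)$, with $t_i\le t=\sqrt{2r\log N}$. This experiment can be generated from the one with all $t_i=t$ by rescaling and adding noise, so we may take $t_i=t$.

In Lemma~\ref{L3}, $\varrho\le4\,\E\min\{1,\pi e^{t\eta+t^2/2}\}$ for $\pi\le1/2$, where $\eta$ is standard normal. This tends to zero because $r<r^*(\vartheta)<\vartheta$. We may therefore use independent memberships. By \citet{ingster}, see also \citet{DJ}, the total variation distance between the $N$-fold products of $\mathrm N(0,1)$ and of $(1-N^{-\vartheta})\mathrm N(0,1)+N^{-\vartheta}\mathrm N(t,1)$ tends to zero when $r<r^*(\vartheta)$. Randomly replacing observations by fresh noise lowers the mixing weight to $\pi\le N^{-\vartheta}$ and cannot increase this distance.
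\end{proof}

\end{document}
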